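\documentclass[10pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\cB}{\mathcal B}
\newcommand{\cT}{\mathcal T}
\newcommand{\cM}{\mathcal M}
\newcommand{\cU}{\mathcal U}
\newcommand{\Loss}{\mathcal L}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\tr}{tr}

\title{The Landau Rate as the Boundary of Memorisation:\\
Stable Random Sampling for Holomorphic Networks of Any Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network with activation $z^k$ and roots-of-unity inputs can only produce
frequencies from a fixed band. Kam, Cadet, Bessafi and Cadet found that when
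this band is very narrow the network neither memorises nor groks. How wide can
the band become before memorisation begins? Suppose it holds a fraction $\rho$
of the $n$ frequencies, and a random fraction $\alpha$ of the inputs is used
for training. We prove that the sampled band has at least
$(\min\{\alpha,\rho\}-\varepsilon)n$ singular values above a constant that
depends only on $\alpha$ and $\varepsilon$. The band is arbitrary, and
$(\Z_p)^2$ can be replaced by any finite group without small normal subgroups.
The core of the proof is a theorem on random exponentials: for every measurable
$K\subseteq\mathbb T^d$, a Bernoulli subset of $\Z^d$ of density $\alpha$ gives
an almost surely complete system in $L^2(K)$ if and only if $\alpha\ge|K|$.
It follows that memorisation begins exactly at $\rho=\alpha$. For smaller
$\rho$, the training loss controls the error on nearly all inputs, whatever the
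depth, width, weights or optimiser. For larger $\rho$, every bounded labelling
can be fitted to small loss by a function of bounded norm. The expected loss
floor for modular multiplication is asymptotically $(1-\rho/\alpha)_+$.
\end{abstract}

\section{Introduction}

Grokking requires a network to be right on its training set and wrong
elsewhere. Kam, Cadet, Bessafi and Cadet \cite{kam} exhibited an architecture in
which this does not happen. With one hidden layer, activation $z^k$ and
inputs encoded as $p$-th roots of unity, the output is a combination of $k+1$
characters of $(\Z_p)^2$ at every width. In their experiments a task was either
learned at once or never fitted, and they proved a width-independent floor on
the training loss. They asked what becomes of this picture for deeper networks
and other groups, and how the transition to the familiar regimes can be
described precisely.

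Their floor comes from uniform convergence over a space whose dimension is
negligible beside the number of examples. Depth and biases remove that
advantage. The outputs still fill a band of frequencies, but after about
$\log_kp$ layers the band holds a positive fraction $\rho$ of them. Counting
dimensions suggests that memorisation should start when $\rho$ passes the
training fraction $\alpha$. In sampling theory the density $\alpha=\rho$ is
called the Landau rate.

Two things stand between this count and a theorem. The count can be wrong: for
functions constant on the cosets of a small subgroup, a random sample visits
some cosets repeatedly and misses others. And a correct count says little about
learning, because a matrix of full rank can be nearly singular on a large
subspace. Every square submatrix of the Fourier matrix of $\Z_p$ is invertible
\cite{tao}, yet a band-limited function can be exponentially small on half of
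the group. To compare training and test errors we need lower bounds on singular
values that do not decay with $p$. Free probability supplies such bounds for
random or incoherent bands. The band of a polynomial network is neither.

The main result of this paper is that random sampling is stable at the Landau
rate for \emph{every} band, outside a subspace of arbitrarily small relative
dimension (Theorem~\ref{thm:main}). Small normal subgroups are the only
obstruction. We do not compute the limiting singular value distribution, which
depends on the shape of the band. We determine its mass at zero, by first
deciding when random exponentials are complete on an arbitrary measurable subset
of the torus (Theorem~\ref{thm:complete}).

The consequences for training are sharp (Theorem~\ref{thm:phase}). The absence
of memorisation observed in \cite{kam} persists throughout $\rho<\alpha$. For
$\rho>\alpha$ every bounded labelling can be memorised. With $40\%$ of the table
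used for training, a network with $L$ hidden layers crosses the boundary at
$k^L\approx0.894\,p$ as $p\to\infty$. Because the band is arbitrary, the theorem
also applies to the level sets of a tangent kernel, and there it identifies
which tasks gradient flow learns and which it first memorises
(Theorem~\ref{thm:flow}).

\section{Setup}

Let $G$ be a non-trivial finite group of order $n$, and let $\pi(x)$ list the
matrix entries of a representation of $G$ at $x$. The network computes
\begin{equation}\label{eq:net}
 h_0=\pi(x),\qquad h_\ell=(A_\ell h_{\ell-1}+b_\ell)^k\quad(1\le\ell\le L),
 \qquad g(x)=v^{\top}h_L+b_{L+1},
\end{equation}
with complex parameters and entrywise powers.

\paragraph{Tasks and training sets.}
A task is a function $y\in\C^G$. For modular arithmetic, $G=(\Z_p)^2$,
$\pi(a,b)=(\omega^a,\omega^b)$ and $y=\omega^{f(a,b)}$, where $p$ is prime and
$\omega=e^{2\pi i/p}$. The training set $S$ is \emph{Bernoulli of density}
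$\alpha\in(0,1)$: it contains each input independently with probability
$\alpha$. We write $D$ for multiplication by $1_S$. Norms and inner products of
functions use counting measure, so the training loss is
$\Loss(g)=\|D(g-y)\|^2/|S|$, taken to be zero if $S$ is empty.

\paragraph{Pass-bands.}
A \emph{pass-band} is a subspace $\F\subseteq\C^G$ invariant under left and
right translations. For abelian $G$ this means the span of an arbitrary set of
characters. We write $P$ for the orthogonal projection onto $\F$ and
$\rho=\dim\F/n$ for its density. The non-zero eigenvalues of $PDP$ are the
squares of the non-zero singular values of the restriction map $\F\to\C^S$.

\begin{lemma}[The expressible class]\label{lem:class}
For all sufficiently large widths, the outputs of \eqref{eq:net} are exactly the
polynomials of degree at most $k^L$ in the entries of $\pi(x)$. They form a
pass-band, which contains the outputs at every width.
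\end{lemma}

\begin{proof}
Each layer multiplies the degree by at most $k$. Suppose the units of a layer
and the constants span the polynomials of degree at most $d$. Each such
polynomial is then a possible pre-activation. By polarisation their $k$-th
powers span all $k$-fold products, hence all polynomials of degree at most $kd$,
and finitely many units suffice. Translations act linearly on the entries of
$\pi(x)$, so they preserve the class.
\end{proof}

For modular arithmetic the frequencies are the pairs $0\le u,v<p$ with
$u+v\le k^L$. If $k^L/p\to s$, then $\rho$ tends to $s^2/2$ for $s\le1$, and to
$1-(2-s)^2/2$ for $1\le s\le2$.

\paragraph{Two projections.}
Our limits live in von Neumann algebras with a faithful normal tracial state
$\tau$; see \cite{ap} for background. The rank $\rk X$ is the trace of the range
projection of $X$. We use $\rk X=\rk X^*$, the Cauchy--Schwarz bound
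$\tau(X)^2\le\rk(X)\,\tau(X^2)$ for $X\ge0$, and rank--nullity for projections
$R$ and $B$:
\begin{equation}\label{eq:nullity}
 \tau\bigl(R\wedge(1-B)\bigr)=\tau(R)-\rk(BR).
\end{equation}
Here $\wedge$ denotes intersection of ranges. The quantity
$\rk(BR)=\rk(BRB)$ is at most $\tau(B)$ and increases with $R$. For projections
$P$ and $D$ with $\tau(D)=\alpha$, put
\[
 W(P)=P\wedge(1-D),\qquad Y(P)=D\wedge(1-P),\qquad r(P)=\rk(PDP).
\]
Thus $W(P)$ describes the expressible functions that vanish on the training set,
and $Y(P)$ the training labels orthogonal to every expressible function. By
\eqref{eq:nullity},
\begin{equation}\label{eq:index}
 r(P)=\tau(P)-\tau(W(P))=\alpha-\tau(Y(P)).
\end{equation}
In particular, $r(P)=\min\{\alpha,\tau(P)\}$ if and only if $W(P)=0$ or
$Y(P)=0$. Also, $r(P)$ is the mass that the spectral distribution of $PDP$ gives
to $(0,1]$.

\section{Stable Sampling at the Landau Rate}

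Let $q(G)$ be the least order of a normal subgroup of $G$ other than $\{e\}$.
Then $q(G)\le n$, and $q((\Z_p)^d)=p$.

\begin{theorem}[Stable sampling]\label{thm:main}
For every $\alpha\in(0,1)$ and $\varepsilon>0$ there are $\delta>0$ and $q_0$
with the following property. For every finite group with $q(G)\ge q_0$ and every
pass-band, with probability at least $1-e^{-\varepsilon^2n/2}$ the operator
$PDP$ has at least
\[
 \bigl(\min\{\alpha,\rho\}-\varepsilon\bigr)\,n
\]
eigenvalues in $[\delta,1]$.
\end{theorem}

The count is optimal up to $\varepsilon$, since $PDP$ has at most
$\min\{|S|,\rho n\}$ non-zero eigenvalues. The hypothesis on $G$ is also needed.
The functions constant on the cosets of a normal subgroup of order $q\ge2$ form
a pass-band of density $1/q$. For this band the fraction of non-zero eigenvalues
concentrates at $(1-(1-\alpha)^q)/q$, which is less than both $\alpha$ and $1/q$.

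The proof has four steps. We treat infinite torsion-free groups first. We then
show that the limiting spectrum depends only on the large entries of $P$, and
use this to reduce arbitrary bands on $\Z_p$ to the infinite case. The last step
transfers the result to all finite groups.

\subsection{Random exponentials are complete}\label{sec:complete}

Let $\Gamma\ne\{0\}$ be a countable torsion-free abelian group, such as $\Z^d$.
Its dual $\widehat\Gamma$, written additively, is compact, metrisable and
connected. We write $|K|$ for the normalised Haar measure of
$K\subseteq\widehat\Gamma$.

\begin{theorem}[Completeness]\label{thm:complete}
Let $K\subseteq\widehat\Gamma$ be measurable and let $S\subseteq\Gamma$ be
Bernoulli of density $\alpha\in(0,1)$. The exponentials $\xi\mapsto\xi(x)$,
$x\in S$, are almost surely complete in $L^2(K)$ if $\alpha\ge|K|$, and almost
surely incomplete if $\alpha<|K|$.
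\end{theorem}

Let $\F_K\subseteq\ell^2(\Gamma)$ consist of the functions
$f(x)=\int_K\phi(\xi)\xi(x)\,d\xi$ with $\phi\in L^2(K)$, and let $P_K$ be its
projection. Completeness means that no non-zero $f\in\F_K$ vanishes on $S$.
Write $\lambda_z$ for translation by $z$ and $\mathbf e_x$ for the standard
basis vectors. The essentially bounded measurable families of operators
satisfying $X(S+z)=\lambda_zX(S)\lambda_z^{-1}$ form a von Neumann algebra with
trace $\tau(X)=\E\langle X\mathbf e_0,\mathbf e_0\rangle$, the Bernoulli crossed
product. It contains $D$ and $P_K$, with $\tau(P_K)=|K|$, and intersections are
taken separately for each $S$. Put $W=W(P_K)$ and $Y=Y(P_K)$.

The key point is that the data never tie two undetermined values to each other.

\begin{lemma}[No tied pairs]\label{lem:pairs}
Fix $z\ne0$. Almost surely, the image of the range of $W$ under
$f\mapsto(f(0),f(z))$ is not a line $\C\,(1,c)$ with $c\ne0$.
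\end{lemma}

\begin{proof}
Let $\mathcal E$ be the event that it is such a line. Take
$\theta\in\widehat\Gamma$ with $\theta(z)\ne1$, and put
$K_\theta=K\cap(K-\theta)$ and $W_\theta=W(P_{K_\theta})\le W$. If $f$ lies in
the range of $W_\theta$, then both $f$ and the product $\theta f$ lie in the
range of $W$. On $\mathcal E$ this gives $f(z)=cf(0)$ and
$\theta(z)f(z)=cf(0)$, so $f(0)=0$. Hence $W_\theta\mathbf e_0=0$ on
$\mathcal E$. Since $W_\theta=W\wedge(1-P_{K\setminus K_\theta})$,
\eqref{eq:nullity} yields
\[
 \E\bigl[1_{\mathcal E}\|W\mathbf e_0\|^2\bigr]
 \le\tau(W)-\tau(W_\theta)\le|K\setminus K_\theta|.
\]
The subgroup $\{\theta:\theta(z)=1\}$ is proper, so by connectedness it is not
open. We may therefore let $\theta\to0$ outside it. The right-hand side then
tends to zero, by continuity of translation in $L^1$. Since
$W\mathbf e_0\ne0$ on $\mathcal E$, this event is null.
\end{proof}

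\begin{proof}[Proof of Theorem~\ref{thm:complete}]
Let $\mathcal A$ be the event that some $f\in\F_K$ vanishes on
$S\setminus\{0\}$ and has $f(0)\ne0$. It is decreasing in $S$ and ignores the
site $0$. Call $z\ne0$ pivotal if changing its membership in $S$ changes whether
$\mathcal A$ holds. This depends only on $S\setminus\{0,z\}$.

Suppose $z$ is pivotal and $0,z\notin S$. Then some $f$ in the range of $W$ has
$f(0)\ne0$, while every $f$ in that range with $f(z)=0$ has $f(0)=0$. The image
in Lemma~\ref{lem:pairs} is therefore a line of the excluded kind, and so
$(1-\alpha)^2\Pr(z\text{ is pivotal})=0$. Thus $1_{\mathcal A}$ is almost surely
unchanged by all finite modifications of $S$. Kolmogorov's zero--one law gives
$\Pr(\mathcal A)\in\{0,1\}$.

If $\Pr(\mathcal A)=0$, translation invariance gives $W=0$. If
$\Pr(\mathcal A)=1$, then almost surely every $x$ has a function $f_x\in\F_K$
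that vanishes on $S\setminus\{x\}$ and not at $x$. A vector supported on $S$ and
orthogonal to all $f_x$ with $x\in S$ is zero, so $Y=0$. We have proved
\begin{equation}\label{eq:dichotomy}
 W(P_K)=0\quad\text{or}\quad Y(P_K)=0.
\end{equation}
By \eqref{eq:index}, $\tau(W)=(|K|-\alpha)_+$, which settles the case
$\alpha\ge|K|$. If $\alpha<|K|$, then $W\ne0$, so $\Pr(\mathcal A)=1$, and any
$f_x$ with $x\notin S$ shows incompleteness.
\end{proof}

The proof used that a small translate of $K$ nearly equals $K$. A set of
frequencies in $\Z_p$ need not be close to any of its non-trivial translates, so
Theorem~\ref{thm:main} requires a further argument.

\subsection{Only the large entries affect the spectrum}

The projection onto a pass-band has entries $P(x,x')=\psi(x^{-1}x')$. Its
\emph{kernel} $\psi$ is a class function with $\|\psi\|_2^2=\psi(e)=\rho\le1$.
For a finite connected directed multigraph $H=(V,E)$ and a function $\psi$ on
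any group, define
\[
 t(H,\psi)=\sum_{(x_v)_{v\in V}}\ \prod_{(u,v)\in E}\psi(x_u^{-1}x_v),
\]
where one vertex is pinned to the identity. Call $H$ \emph{reduced} if every cut
contains at least four edges. Loops and one-vertex graphs are allowed.

\begin{lemma}[Moment expansion]\label{lem:moments}
For each $m\ge1$ there are finitely many reduced graphs $H$ and coefficients
$c_H$, depending only on $m$ and $\alpha$, such that every pass-band satisfies
\[
 \frac1n\,\E\tr(PDP)^m=\sum_Hc_H\,t(H,\psi).
\]
On any group, if $H$ is reduced and $\|\psi\|_2,\|\psi'\|_2\le1$, then the sums
converge absolutely and
\begin{equation}\label{eq:lip}
 |t(H,\psi)-t(H,\psi')|\le|E|\,\|\psi-\psi'\|_\infty .
\end{equation}
\end{lemma}

\begin{proof}
Expand $\tr(PD)^m$ over closed walks $x_1,\dots,x_m$. The moment--cumulant
formula writes $\E\prod_i1_S(x_i)$ as a sum over partitions of $\{1,\dots,m\}$.
Each term is a product of Bernoulli cumulants times the indicator that $x_i$ is
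constant on every block. This gives the required formula, except that $H$ ranges
over the quotients of the directed $m$-cycle. These graphs are connected and have
equal in- and out-degrees, so every cut has equally many edges in each direction.

Suppose a cut has exactly two edges. Summing over the labels on its two sides
gives $n\,t(H,\psi)=\tr(M_1PM_2P)$, where $M_i$ is indexed by the labels of the
entry and exit vertices of side $i$. Each $M_i$ commutes with left translations.
It is therefore a linear combination of right translations, and commutes with
$P$. Hence $\tr(M_1PM_2P)=\tr(M_1M_2P)$, which says that contracting one edge of
the cut leaves $t$ unchanged. Contraction preserves connectedness and the
equality of degrees. Repeating it, in a way that does not depend on $\psi$, we
reach a reduced graph.

A multigraph has two edge-disjoint spanning trees if every partition of its
vertices into $s\ge2$ parts has at least $2(s-1)$ crossing edges
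(Nash-Williams and Tutte; see \cite{diestel}). A reduced graph has at least $2s$
crossing edges, so the trees can be chosen to avoid any given edge $e_0$. Now
place a separate function on each edge, all except the one on $e_0$ having
$\ell^2$ norm at most one. In the sum of absolute values, bound the edges outside
the trees by their suprema and apply Cauchy--Schwarz to the two trees. For a
tree, the sum of squares factorises and is at most one. The whole sum is thus at
most the supremum norm of the function on $e_0$. Changing $\psi$ to $\psi'$ one
edge at a time proves \eqref{eq:lip}.
\end{proof}

Fix a non-principal ultrafilter $\cU$ on the positive integers. Given pass-bands
on finite groups $G_j$ with kernels $\psi_j$, define the \emph{limit kernel} on
the ultraproduct $\prod_\cU G_j$ by $\psi((x_j))=\lim_\cU\psi_j(x_j)$. It is a
class function with $\|\psi\|_2\le1$. Let $\mu_j$ be the expected eigenvalue
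distribution of $P_jDP_j$.

\begin{lemma}[The limit kernel determines the limit spectrum]\label{lem:limit}
The $m$-th moment of the weak limit $\lim_\cU\mu_j$ is $\sum_Hc_H\,t(H,\psi)$.
\end{lemma}

\begin{proof}
For $\eta>0$ the set $T=\{|\psi|\ge\eta\}$ is finite. Choosing representatives of
its elements gives sets $T_j\subseteq G_j$. For $\cU$-most $j$ we have
$|\psi_j|\le2\eta$ outside $T_j$, since otherwise the exceptions would define a
further element of $T$. Moreover
$\lim_\cU t(H,\psi_j1_{T_j})=t(H,\psi1_T)$. Indeed, both sides are finite sums
over labellings of the edges by $T$ that satisfy the cycle relations of $H$, and
a relation holds in the ultraproduct exactly when it holds for $\cU$-most $j$.
By \eqref{eq:lip}, each truncation changes $t$ by at most $2\eta|E|$. Let
$\eta\to0$.
\end{proof}

\subsection{Every band has the largest possible rank in the limit}

Let $p_j$ be the $j$-th prime. Consider the algebra of matrices on
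$\C^{\Z_{p_j}}$ that depend on $S$, with trace $p_j^{-1}\E\tr$, and let
$(\cM,\tau)$ be the tracial ultraproduct of these algebras. Its elements are
sequences bounded in operator norm, modulo those with
$\lim_\cU p_j^{-1}\E\tr X_j^*X_j=0$.

Let $\cB\subseteq\cM$ be the commutative subalgebra represented by Fourier
multipliers that do not depend on $S$. Each of its projections is represented by
a sequence of pass-bands. Let $\cT\subseteq\cB$ be the von Neumann algebra
generated by the translations $\lambda_x$, for $x$ in the torsion-free group
$\mathbf Z=\prod_\cU\Z_{p_j}$. Write $E_\cB$ and $E_\cT$ for the
trace-preserving conditional expectations.

The limit kernel of $b\in\cB$ is $x\mapsto\tau(b\lambda_x)$, which depends only
on $E_\cT b$. Lemma~\ref{lem:limit} therefore gives, for projections in $\cB$,
\begin{equation}\label{eq:univ}
 E_\cT P=E_\cT P'\quad\Longrightarrow\quad r(P)=r(P').
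\end{equation}
We shall use this by exchanging a few frequencies of $P$ for others. Two lemmas
control the effect of the exchange. Call an element of $\cM$ \emph{hollow} if it
is represented by matrices with zero diagonal in the Fourier basis.

\begin{lemma}[The Fourier diagonal is deterministic]\label{lem:diag}
If $P\in\cB$ is a projection and $X$ lies in the von Neumann algebra generated by
$P$ and $D$, then $X-E_\cB X$ is hollow.
\end{lemma}

\begin{proof}
The map $E_\cB$ takes the Fourier diagonal and then averages over $S$. We must
show that the averaging has no effect in $\cM$. Both operations contract the norm
$\tau(X^*X)^{1/2}$, so we may assume that $X$ is a word in $P$ and $D$, with $m$
factors $D$. It suffices to show that
$\operatorname{Var}\langle X\chi,\chi\rangle=O(1/p)$ on $\Z_p$, uniformly over
characters $\chi$ of unit norm.

Let $S'$ be $S$ with the site $x$ resampled. By telescoping, the change in
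$\langle X\chi,\chi\rangle$ is bounded by a sum of $m$ terms
\[
 |\langle X_1(S)\mathbf e_x,\chi\rangle|\,
 |\langle X_2(S')\chi,\mathbf e_x\rangle|,
\]
where $X_1$ and $X_2$ are subwords. The second moment of either factor is
independent of $x$, by translation invariance, and its sum over $x$ is at most
one. It is therefore at most $1/p$. Each inner product is a polynomial $Z$ of
degree at most $m$ in independent Bernoulli variables, so Bonami's inequality
$\E|Z|^4\le C_{m,\alpha}(\E|Z|^2)^2$ applies \cite[Chapter~9]{od}. By
Cauchy--Schwarz, the change has second moment $O(p^{-2})$. The Efron--Stein
inequality sums this over the $p$ sites.
\end{proof}

\begin{lemma}[Rounding]\label{lem:round}
Let $R\in\cB$ be a projection, let $b\in\cB$ satisfy $0\le b\le R$, and let $X$
be self-adjoint and hollow. There is a projection $B\in\cB$ with
\[
 B\le R,\qquad E_\cT B=E_\cT b,\qquad \tau(BXBX)\le2\|b\|^2\,\tau(X^2).
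\]
\end{lemma}

\begin{proof}
Choose representatives with $R_j$ a projection, $0\le b_j\le\|b\|R_j$, and $X_j$
self-adjoint with zero Fourier diagonal. Include each frequency $\xi$ in $B_j$
independently with probability $b_j(\xi)$. By Hoeffding's inequality and a union
bound, the kernel of $B_j-b_j$ is everywhere at most $p_j^{-1/4}$ in modulus,
with probability tending to one. Also,
\[
 \E_S\tr(B_jX_jB_jX_j)=\sum_{\xi\ne\xi'}B_j(\xi)B_j(\xi')\,\E_S|X_j(\xi,\xi')|^2
\]
has mean at most $\|b\|^2\,\E_S\tr X_j^2$, so it is at most twice that number
with probability at least $1/2$. For all large $j$, fix a choice with both
properties.
\end{proof}

\begin{proposition}[Maximal rank]\label{prop:rank}
Every projection $P\in\cB$ satisfies $r(P)=\min\{\alpha,\tau(P)\}$.
\end{proposition}

\begin{proof}
Write $W=W(P)$ and $Y=Y(P)$. We first show that
\begin{equation}\label{eq:disjoint}
 E_\cT(W)\,E_\cT(Y)=0.
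\end{equation}
Suppose not. Put $w=E_\cB W\le P$ and $w'=E_\cB Y\le1-P$. Each is bounded by the
sum of its spectral projections for the intervals $(1.1^{-i-1},1.1^{-i}]$,
$i\ge0$. Hence there are $s,s'>0$ for which the projections
\[
 R=1_{(s,\,1.1s]}(w)\le P,\qquad R'=1_{(s',\,1.1s']}(w')\le1-P
\]
satisfy $c:=\tau(E_\cT(R)E_\cT(R'))>0$.

Let $0<\eta<1$. By Lemma~\ref{lem:diag}, $W-w$ and $Y-w'$ are hollow. Apply
Lemma~\ref{lem:round} to $b=\eta R\,E_\cT(R')$ with $X=W-w$, and to
$b'=\eta R'E_\cT(R)$ with $X=Y-w'$. This gives projections $B\le R$ and
$B'\le R'$ with
\[
 E_\cT B=E_\cT B'=\eta\,E_\cT(R)E_\cT(R'),\qquad \tau(B)=\tau(B')=\eta c .
\]
We have $\tau(BWB)=\tau(Bw)\ge s\eta c$. Since $W-w$ is orthogonal to $\cB$,
\[
 \tau\bigl((BWB)^2\bigr)=\tau(Bw^2)+\tau\bigl(B(W-w)B(W-w)\bigr)
 \le1.21\,s^2\eta c+2\eta^2 .
\]
For small $\eta$, the Cauchy--Schwarz bound on rank now gives
$\rk(BW)>\frac34\eta c$. In the same way $\rk(B'Y)>\frac34\eta c$.

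Remove $B$ from $P$ and then add $B'$. We have $W(P-B)=W\wedge(1-B)$ and
$Y(P-B+B')=Y(P-B)\wedge(1-B')$, while $Y(P-B)\ge Y$. By \eqref{eq:nullity} and
\eqref{eq:index},
\[
 r(P-B)=r(P)-\eta c+\rk(BW),\qquad r(P-B+B')\ge r(P-B)+\rk(B'Y).
\]
Thus $r(P-B+B')>r(P)+\eta c/2$, although the two projections have the same image
under $E_\cT$. This contradicts \eqref{eq:univ} and proves \eqref{eq:disjoint}.

Let $Q\in\cT$ be the support projection of $E_\cT W$. Then $\tau(W(1-Q))=0$, and
\eqref{eq:disjoint} gives $\tau(YQ)=0$. So $W\le Q$ and $Y\le1-Q$, whence
\[
 W\le W(Q),\qquad Y\le Y(Q).
\]
The projection $Q$ lies in the algebra generated by the translations from some
non-trivial countable subgroup $\Gamma\subseteq\mathbf Z$. Any word in $D$ and
these translations can be written as
$\bigl(\prod_i\lambda_{x_i}D\lambda_{x_i}^{-1}\bigr)\lambda_z$. Its trace is zero
if $z\ne0$, and is otherwise $\alpha$ raised to the number of distinct $x_i$. The
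same formula holds in the Bernoulli crossed product of
Section~\ref{sec:complete}. The generated von Neumann algebras are therefore
isomorphic, by a trace-preserving map that matches the generators and sends $Q$
to some $P_K$. By \eqref{eq:dichotomy}, $W(Q)=0$ or $Y(Q)=0$. Hence $W=0$ or
$Y=0$.
\end{proof}

\subsection{Back to finite groups}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Changing one site of $S$ perturbs $PDP$ by rank at most one, so it changes the
number of eigenvalues in $[\delta,1]$ by at most one. By McDiarmid's inequality,
it suffices to show that the expected number is at least
$(\min\{\alpha,\rho\}-\varepsilon/2)n$. If no $\delta$ and $q_0$ achieve this,
there are groups with $q(G_j)\ge j$ and pass-bands with
$\mu_j([1/j,1])<\min\{\alpha,\rho_j\}-\varepsilon/2$. Let $\mu=\lim_\cU\mu_j$
and $\rho=\lim_\cU\rho_j$. Weak convergence, applied to $(\eta,1]$ for each
$\eta>0$, gives
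\begin{equation}\label{eq:deficit}
 \mu((0,1])\le\min\{\alpha,\rho\}-\varepsilon/2 .
\end{equation}

Let $\psi$ be the limit kernel, and let $\Gamma\subseteq\prod_\cU G_j$ be the
countable group generated by its support. As $\psi$ is a square-summable class
function, every element of $\Gamma$ has finitely many conjugates in the
ultraproduct. We use two classical facts \cite[Section~14.5]{robinson}. A finite
conjugation-invariant set of elements of finite order generates a finite normal
subgroup (Dietzmann). A torsion-free group whose conjugacy classes are finite is
abelian (B.~H.~Neumann). If $\Gamma$ had torsion, the first fact would give a
normal subgroup of the ultraproduct of some finite order $q\ge2$. By \L o\'s's
theorem, $\cU$-most $G_j$ would have a normal subgroup of that order, contrary to
$q(G_j)\ge j$. So $\Gamma$ is torsion-free, and hence abelian.

The finite matrices $(\psi(x^{-1}x'))$ are limits of principal submatrices of
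projections. Thus $\psi$ is the kernel of an element $0\le b\le1$ of the group
von Neumann algebra of $\Gamma$. The group $\mathbf Z$ is an
infinite-dimensional vector space over $\mathbb Q$, so it contains a copy of
$\Gamma$. Since $\tau(\lambda_x)=0$ for $x\ne0$, we may regard $b$ as an element
of $\cT$, whose limit kernel is $\psi$ extended by zero.

Lemma~\ref{lem:round}, with $R=1$ and $X=0$, gives a projection $P\in\cB$ with
this same limit kernel, and in particular with $\tau(P)=\rho$. The sums
$t(H,\psi)$ involve only $\Gamma$, because $H$ is connected. By
Lemma~\ref{lem:limit}, $PDP$ therefore has spectral distribution $\mu$.
Proposition~\ref{prop:rank} gives $\mu((0,1])=\min\{\alpha,\rho\}$, contradicting
\eqref{eq:deficit}.
\end{proof}

\section{Where Memorisation Begins}

In this section we fix $\alpha\in(0,1)$ and
$0<\varepsilon<\min\{\alpha,1-\alpha\}$, and assume that $q(G)$ is large enough
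in terms of them. Constants $C,c>0$ depend only on $\alpha$ and $\varepsilon$.
\emph{With high probability} means with probability at least $1-e^{-cn}$.

\subsection{The phase diagram}

\begin{theorem}[The memorisation boundary]\label{thm:phase}
Let $\F$ be any pass-band, of density $\rho$.
\begin{enumerate}
\item[(a)] Suppose $\rho\le\alpha-\varepsilon$ and fix any task $y$. With high
probability, every $g\in\F$ satisfies
\[
 |g(x)-y(x)|^2\le\frac Cn\,\|D(g-y)\|^2\le C\,\Loss(g)
\]
for all but at most $\varepsilon n$ inputs $x\in G$.
\item[(b)] Suppose $\rho\ge\alpha+\varepsilon$. With high probability, for every
$y$ with $|y|\le1$ there is $g\in\F$ with $\|g\|^2\le Cn$ and
$\Loss(g)\le\varepsilon$. Moreover, some $u\in\F$ with $|u|\le1$ vanishes on $S$
and has modulus one on at least $\varepsilon n/2$ test inputs.
\item[(c)] For $G=(\Z_p)^2$ and $y=\omega^{ab}$, uniformly in $\F$ as
$p\to\infty$,
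\[
 \E\min_{g\in\F}\Loss(g)=\Bigl(1-\frac\rho\alpha\Bigr)_++o(1).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Write $S=S_1\cup S_2$ with independent Bernoulli sets of densities
$\alpha-\varepsilon$ and $\varepsilon/(1-\alpha+\varepsilon)\ge\varepsilon$. Let
$D_1$ be multiplication by $1_{S_1}$. Apply Theorem~\ref{thm:main} to $S_1$ with
an error parameter $\gamma$ chosen below. With high probability, the quadratic
form $\|D_1u\|^2$ on $\F+\C y$ has at most $\gamma n+1$ eigenvalues below
$\delta$. Let $V$ be the span of the corresponding eigenvectors, and condition on
$S_1$.

The sets $\{x:\operatorname{Re}v(x)>s\}$, for $v\in V$ and real $s$, form a class
of VC dimension at most $2\gamma n+3$. By Sauer's lemma there are at most
$e^{\varepsilon^2n/128}$ of them, if $\gamma$ is small in terms of $\varepsilon$
and $n$ is large. By Chernoff's bound, a fixed set of size at least
$\varepsilon n/8$ contains fewer than $\varepsilon^2n/16$ points of $S_2$ with
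probability at most $e^{-\varepsilon^2n/64}$. With high probability this happens
for no set in the class.

Split $u=g-y$ as $u_0+u_1$ with $u_0\in V$ and $u_1\perp V$. Then
$\delta\|u_1\|^2\le\|D_1u\|^2\le\|Du\|^2$, and hence
$\|Du_0\|^2\le4\|Du\|^2/\delta$. Suppose $|u_0|>s>0$ at more than
$\varepsilon n/2$ points. For one of $v=\pm u_0,\pm iu_0$ we then have
$\operatorname{Re}v>s/2$ at more than $\varepsilon n/8$ points, so
\[
 \frac{s^2}4\cdot\frac{\varepsilon^2n}{16}\le\|Du_0\|^2\le\frac4\delta\|Du\|^2 .
\]
Thus $|u_0|^2\le C\|Du\|^2/n$ outside $\varepsilon n/2$ points. Markov's
inequality gives the same for $u_1$.

(b) Put $\varepsilon'=\alpha\varepsilon/4$. Apply (a), with parameter
$\varepsilon'$, to the pass-band $\F^\perp$, the sample $G\setminus S$ and the
task $0$. Using Cauchy--Schwarz on the exceptional set, we obtain
\[
 \|u\|_1\le\sqrt{\varepsilon'n}\,\|u\|+\sqrt{Cn}\,\|(1-D)u\|
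 \qquad(u\in\F^\perp).
\]
If $\phi$ is supported on $S$, then $u=\phi-P\phi$ has
$\|(1-D)u\|\le\|P\phi\|$. With $M=1+\sqrt C$ and $\eta=\varepsilon'/M^2$ it
follows that
\[
 \|\phi\|_1\le M\sqrt n\,\bigl(\sqrt\eta\,\|\phi\|+\|P\phi\|\bigr).
\]
Take $\phi=(\eta+DPD)^{-1}Dy$ and $g=P\phi$, so that $D(y-g)=\eta\phi$. Then
\[
 \eta\|\phi\|^2+\|g\|^2=\langle y,\phi\rangle\le\|\phi\|_1
 \le M\sqrt{2n}\,\bigl(\eta\|\phi\|^2+\|g\|^2\bigr)^{1/2}.
\]
Hence $\|g\|^2\le2M^2n$ and $\|D(g-y)\|^2=\eta^2\|\phi\|^2\le2\varepsilon'n$. With
high probability $|S|\ge\alpha n/2$, so $\Loss(g)\le\varepsilon$.

With high probability, the functions in $\F$ that vanish on $S$ form a space of
dimension $d\ge\rho n-|S|\ge\varepsilon n/2$. Let $u$ be an extreme point of its
unit ball in the supremum norm. If $|u|=1$ at fewer than $d$ points, a non-zero
function in the space would vanish at all of them, and $u$ would not be extreme.

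(c) The minimum of $\|D(g-y)\|^2$ is $\langle Yy,y\rangle$, where
$Y=D\wedge(1-P)$ on $\C^G$. The matrix $\E Y$ commutes with translations, so it
is diagonal in the Fourier basis. Since
$\sum_{a,b}\omega^{ab-ua-vb}=p\,\omega^{-uv}$, we have $|\langle y,\chi\rangle|=1$
for every character of unit norm. By Theorem~\ref{thm:main} and the trivial upper
bound on the rank,
\[
 \E\langle Yy,y\rangle=\E\tr Y=\alpha n-\E\operatorname{rank}(PDP)
 =\bigl((\alpha-\rho)_++o(1)\bigr)n .
\]
Finally, $\min\Loss\le1$ and $|S|/(\alpha n)\to1$ in $L^1$.
\end{proof}

Part (a) places no condition on the weights or on how they were found. By
Lemma~\ref{lem:class} it holds at every step of every training run of the
network \eqref{eq:net}, at every width. When $\rho<\alpha$ there is therefore no
period of negligible training loss and widespread test error. When
$\rho>\alpha$, part (b) supplies functions $g$ and $g+u$ that fit the data
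equally well and disagree on a positive fraction of the table. Part (c) describes
the passage between the two regimes. The population loss for multiplication is
$1-\rho$, but the training floor falls faster and reaches zero at $\rho=\alpha$.

\subsection{Which tasks gradient flow learns}

Beyond the boundary, the outcome depends on the optimiser. Consider gradient flow
with a fixed tangent kernel,
\[
 \dot g_t=-\Theta D(g_t-y),\qquad g_0=0,
\]
where $\Theta\ge0$ commutes with left and right translations. List its
eigenvalues as $\kappa_1\ge\dots\ge\kappa_n$, and put
$\kappa_{\rm hi}=\kappa_{\lceil(\alpha-\varepsilon)n\rceil}$ and
$\kappa_{\rm lo}=\kappa_{\lceil(\alpha+\varepsilon)n\rceil}$. Every linear-phase
modular task is an eigenfunction of $\Theta$.

\begin{theorem}[Learning and memorising]\label{thm:flow}
Suppose $|y|=1$ and $\Theta y=\kappa y$ with $\kappa>0$. With high probability,
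the following hold for all $t>0$.
\begin{enumerate}
\item[(a)] $|g_t(x)-y(x)|^2\le C(t^{-1}+\kappa_{\rm hi})/\kappa$ for all but at
most $2\varepsilon n$ inputs.
\item[(b)] $\|g_t-y\|^2/n\ge1-2\kappa t$, and if $\kappa_{\rm lo}>0$ then
$\Loss(g_t)\le\varepsilon+C/(\kappa_{\rm lo}t)$.
\end{enumerate}
\end{theorem}

\begin{proof}
On the range of $\Theta$, put $\|u\|_\Theta^2=\langle\Theta^{-1}u,u\rangle$. For
any $h$ in this range,
\[
 \frac d{dt}\|g_t-h\|_\Theta^2=-2\operatorname{Re}\langle D(g_t-y),g_t-h\rangle
 \le\|D(h-y)\|^2-\|D(g_t-y)\|^2 .
\]
The training loss is non-increasing, so integration gives
\begin{equation}\label{eq:flow}
 \|g_t-h\|_\Theta^2+t\|D(g_t-y)\|^2\le\|h\|_\Theta^2+t\|D(h-y)\|^2 .
\end{equation}

For (a), take $h=y$ and put $u=g_t-y$. Then $\|u\|_\Theta^2\le n/\kappa$ and
$\|Du\|^2\le n/(\kappa t)$. The eigenspaces with eigenvalue above
$\kappa_{\rm hi}$ form a pass-band of density at most $\alpha-\varepsilon$; let
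$P$ be its projection. We have $\|(1-P)u\|^2\le n\kappa_{\rm hi}/\kappa$, and so
$\|DPu\|^2\le2n(t^{-1}+\kappa_{\rm hi})/\kappa$. Apply
Theorem~\ref{thm:phase}(a) with task $0$ to $Pu$, and Markov's inequality to
$(1-P)u$.

For (b), note that
$|\frac d{dt}\langle g_t,y\rangle|=\kappa|\langle D(g_t-y),y\rangle|\le\kappa n$,
which gives the first bound. The eigenspaces with eigenvalue at least
$\kappa_{\rm lo}$ form a pass-band of density at least $\alpha+\varepsilon$. By
Theorem~\ref{thm:phase}(b), it contains a function $h$ with
$\Loss(h)\le\varepsilon$ and $\|h\|_\Theta^2\le Cn/\kappa_{\rm lo}$. Insert this
in \eqref{eq:flow}.
\end{proof}

A task with $\kappa\gg\kappa_{\rm hi}$ is thus learned on the timescale
$1/\kappa$ that it would need with the whole table. A task with
$\kappa\ll\kappa_{\rm lo}$ is memorised first: for
$1/\kappa_{\rm lo}\ll t\ll1/\kappa$ its training loss is small, while its
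population loss is essentially no better than that of the zero function. The
dividing position in the spectrum is the number of training examples.

As an example, train the output layer of an infinitely wide network with $L=1$,
$k<p$, and standard complex Gaussian hidden weights and biases. The kernel of the
hidden features is proportional to $(1+\omega^{a-a'}+\omega^{b-b'})^k$. The task
$ua+vb$, for $u+v\le k$, then has eigenvalue proportional to the multinomial
coefficient $\binom{k}{u,\,v,\,k-u-v}$. When $k$ is proportional to $p$ these
coefficients vary exponentially across the band, so the constant $C$ is
negligible beside their ratios. In this example the arithmetic criterion of
\cite{kam} gives way to a comparison with the $\lceil\alpha p^2\rceil$-th largest
multinomial coefficient.

\section{Related Work}

The results draw on the theory of grokking, on sampling theory, and on work about
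random submatrices and erasures.

\paragraph{Grokking and capacity.}
Grokking was reported by Power et al.\ \cite{power}, and explicit solutions for
power activations were given in \cite{gromov,doshi}. Song and Ye \cite{song}
relate its onset to competing memorisation and generalisation timescales. The
holomorphic model, its description as a band-pass filter and the first loss floor
are due to Kam et al.\ \cite{kam}. Their analysis concerns $\rho\to0$, where
Theorem~\ref{thm:phase}(c) agrees with it. The principle that kernel methods
learn roughly as many leading modes as they have samples appears in the
statistical-mechanics calculations of \cite{bordelon}. It is proved in \cite{mei}
under hypercontractivity assumptions and a polynomial separation between the two
counts. Theorem~\ref{thm:flow} works within a factor $1+O(\varepsilon)$ for every
invariant kernel, at the price of an exceptional set of inputs.

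\paragraph{Sampling and completeness.}
Landau \cite{landau} showed that stable sampling needs density at least the
measure of the spectrum. For a single interval, completeness away from the
critical density is governed by the Beurling--Malliavin theorem \cite{bm}. The
closest predecessor of Theorem~\ref{thm:complete} is due to Lyons \cite{lyons},
who proved completeness in $L^2(K)$ for the determinantal process built from $K$.
Ghosh \cite{ghosh} proved continuous analogues. Those processes are repulsive and
adapted to the spectrum, whereas our sample is independent and uses no
information about it. Deterministic sets that are complete for many spectra at
once are constructed in \cite{ou,bflt}. Bounds on \emph{all} singular values under
random Fourier sampling, such as \cite{rv}, require logarithmic oversampling.

\paragraph{Random submatrices and erasures.}
For a random band, the spectrum of $PDP$ converges to the MANOVA law
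\cite{farrell}. Kunisky \cite{kunisky}, proving a conjecture of \cite{hzg},
extended this to projections with constant diagonal and off-diagonal entries at
most $n^{-1/2+o(1)}$. Those results give the asymptotic eigenvalue count of
Theorem~\ref{thm:main} for such bands. Tulino et al.\ \cite{tulino} studied
random principal submatrices of Toeplitz matrices, including the high
signal-to-noise regime, using free probability. Freeness cannot be assumed for a
fixed spectrum, however. The fourth moment in Lemma~\ref{lem:moments} contains
$\alpha^2(1-\alpha)^2\sum_x|\psi(x)|^4$, which depends on the shape of the band.
Expanding such moments over graphs is a standard technique; see \cite{ms}.

The strategy of combining a zero--one law for recovering one coordinate with a
dimension count comes from the proof that symmetric codes achieve erasure
capacity \cite{kudekar,kcp}. Those arguments concern exact rank, and use
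symmetries fixing a coordinate to spread its influences. Lemma~\ref{lem:pairs}
uses the connectedness of the dual group instead. It works directly in the
infinite limit, which is why it yields bounds on singular values.

\section{Discussion}

For holomorphic networks with fixed inputs, one number decides whether
memorisation is possible: the dimension of the expressible class divided by the
number of examples. Depth and degree matter only through that dimension, provided
the group has no small normal subgroups.

The exceptional eigenvalues in Theorem~\ref{thm:main} cannot be removed. A
Bernoulli subset of $\Z_p$ has gaps of length of order $\log p$, and a function
whose frequencies fill an interval of positive density can concentrate in such a
gap. Our proof is also qualitative. It gives no explicit $\delta$ or $q_0$, and so
makes no numerical prediction at $p=97$.

Three further restrictions remain. The training fraction is fixed, and we do not
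prove a bound with relative error when $\alpha$ and $\rho$ tend to zero together.
Theorem~\ref{thm:flow} concerns a fixed kernel, so for $\rho>\alpha$ it does not
describe the feature learning by which a memorising network may later grok.
Finally, a learned encoding replaces the pass-band by a non-linear variety.
Whether stable memorisation still begins at the dimension of that variety is a
natural next question.

\end{document}
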